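# On the Error Floor of Low-Precision Training: A Balance Law for LoRA and Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss after low-precision training is usually split into a rounding loss and an optimization error, with the expectation that a smaller stepsize or a larger batch removes the second. We prove that rounding the activations ties the two together. Consider straight-through SGD, with unbiased backward rounding and no weight decay, on a smooth network with a rescaling symmetry. If a run stays long enough near a compact nondegenerate set of optimal predictors, then to leading order its average optimization error is at least a weighted sum of its rounding losses. The weights do not depend on the stepsize or the batch size. They equal one for the intermediate activations of LoRA, under any forward rounding rule. For a homogeneous network of depth $L$ with unbiased rounding, layer $l$ has weight $L-l$, and this bound is sharp.

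For stochastically rounded linear LoRA with bounded isotropic inputs, label noise and a somewhat finer format for the second factor, we prove a global result at every rank. With $T$ steps of size $T^{-\alpha}$, the optimization error of the second factor vanishes on average if $1/2<\alpha<1$. If $0<\alpha<1/2$ and the fixed precision is high enough, it equals the net rounding variance instead, although the stepsize tends to zero.

## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) adds a trainable product $AB$ to a frozen matrix. In low precision, the activation between the two factors is rounded, and the rounded value is reused in the backward pass. Anonymous (2027) formulated this recursion for a linear model. They bounded its error by a geometric term plus a floor of order $\epsilon\sqrt d$, with a further term at surplus rank, over a horizon limited by the relative precision $\epsilon$. Their motivating question was whether low precision changes the behavior of the optimizer.

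An upper bound does not say what the floor consists of. Part of it is unavoidable, since even optimal weights incur a loss when their activations are rounded. The remainder is the error of the weights themselves. On a fixed least-squares problem, SGD makes its optimization error as small as desired by lowering the stepsize or raising the batch size. *Does this remain possible when a rounded activation lies between two trained layers?*

We show that in the long run it does not. Straight-through backpropagation treats the rounding error as a constant. It therefore tries to outgrow the error by enlarging the earlier layer and shrinking the later one. Floating-point errors grow with the activation, so nothing is gained and the motion continues. The curvature seen by the later layer rises, and with it the fluctuations of SGD, until these fluctuations halt the motion. Their final size is set by the rounding loss.

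**Our theoretical results.** Let $\mathcal E$ be the excess loss of the trained weights evaluated with *exact* activations. Let $G_l$ be the loss caused by rounding activation $l$. Take a homogeneous network of depth $L$, with unbiased rounding and no weight decay, and a run that settles near a nondegenerate manifold of optimal predictors. On time average and to leading order,

$$\mathcal E\ \ge\ \sum_{l=1}^{L-1}(L-l)\,G_l. \tag{1}$$

Equal rounding losses thus add up linearly in depth at inference, but they produce an optimization error that is quadratic in depth.

**Our contributions.**

- We derive (1) from a balance law for smooth networks near a nondegenerate manifold of optima (Theorem 4.1). The law identifies the slack in (1) and the effect of weight decay. It also covers LoRA adapters inside nonlinear networks, with arbitrary forward rounding.
- We exhibit, at every depth, runs that settle and come arbitrarily close to equality in (1) (Proposition 4.3).
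- For linear LoRA with label noise and stochastic rounding (Assumptions 3.2 and 3.4), we dispense with any assumption on the trajectory. At high enough fixed precision there is a transition at stepsize $T^{-1/2}$ (Theorem 4.4). In rank one, the relative root-mean-square error jumps there from at most $\epsilon^2$ to at least a constant times $\epsilon$ (Corollary 4.5).

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|X\|_H^2=\langle X,HX\rangle$. $\mathbb E_t$ conditions on the history before step $t$. We write $\partial X_t=X_{t+1}-X_t$, and $o_P(1)$ for a quantity tending to zero in probability.

## 2 Related Work

**Empirical drift under activation rounding.** Growth of the input of a straight-through quantizer (Bengio et al., 2013) was noted by van den Oord et al. (2017). Mack et al. (2025) proposed the signal-to-noise explanation that we used above. Chen et al. (2026) observed the growth in 4-bit language models and showed experimentally that it harms the loss. Their correction is built from the inner product of the rounding error with the incoming gradient, which also drives our proofs. The existence of the drift is due to these works. To our knowledge, its price in loss, the depth weights and the stepsize transition have not been established before.

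**Theoretical analysis of low-precision training.** Anonymous (2027) and Tang et al. (2025) give convergence upper bounds under relative rounding errors. Liu et al. (2025a) show that larger batches compensate for stochastic rounding in the backward pass, while keeping forward activations exact. Our bound limits this compensation once forward activations are rounded. Wang & Mahoney (2026) study scaling laws and stepsize schedules under stochastic rounding. Eamaz (2026) treats fixed uniform grids. There, wide networks fit targets on the grid exactly, while training generically fails to settle for targets off the grid.

**Symmetry and noise in SGD.** Rescaling symmetries give conservation laws for gradient flow (Du et al., 2018; Kunin et al., 2021). Under SGD they equalize gradient noise across layers (Ziyin et al., 2023; 2024). Relations between stationary noise and weights or loss appear in Yaida (2018) and Liu et al. (2025b). Li et al. (2022) analyze SGD through a projection onto the manifold of minimizers. We build on these ideas. The new point is that rounding forces a *difference* between the noise levels of adjacent layers, and this difference bounds the loss from below.

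## 3 Theoretical Setup

### 3.1 Low-precision training

**General networks.** Let $f(\theta,e;x)$ be the output of a network when perturbations $e=(e_1,\dots,e_m)$ are added to $m$ intermediate tensors. We call these tensors *sites* and number them in order of evaluation. A low-precision forward pass uses rounded weights $\hat\theta$, and $e_i$ is the rounding error committed at site $i$. The straight-through gradient is the derivative in $\theta$ with $e$ held fixed. With stepsize $\eta$, weight decay $\lambda$ and fresh batches of size $N$,

$$\theta_{t+1}=\theta_t-\eta p_t,\qquad p_t=\frac1N\sum_{\text{batch}}\Big[\nabla_\theta\,\ell\big(f(\hat\theta_t,e;x),y\big)+n\Big]+\lambda\theta_t. \tag{2}$$

Here $n$ is the error due to rounding in the backward pass. Full batches over a finite data set are also allowed.

A *rescaling symmetry* consists of a diagonal matrix $\Lambda$ with entries $\Lambda_j\ge-1$ and real numbers $\omega_i$ such that

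$$f\big(s^{\Lambda}\theta,(s^{\omega_i}e_i)_i;x\big)=f(\theta,e;x)\qquad\text{for all }s>0. \tag{3}$$

We use two examples.

- *LoRA in any network.* Each adapter maps its input $x'$ to $B^\top(A^\top x'+e_i)$. Take $\Lambda=1$ on every $A$, $\Lambda=-1$ on every $B$, and $\omega_i=1$.
- *Homogeneous chains.* Let $h_0=x$, $h_l=\phi(W_lh_{l-1})+e_l$ for $l<L$, and $f=W_Lh_{L-1}$, with $\phi$ linear or a (leaky) ReLU. Take $\Lambda=L-1$ on $W_1$, $\Lambda=-1$ on the other layers, and $\omega_l=L-l$.

**Linear LoRA.** Our global result concerns the minibatch form of the recursion of Anonymous (2027). Let $x\in\mathbb R^d$ be the input as it reaches the adapter, and let $y\in\mathbb R^k$ be the label minus the output of the frozen branch. The factors $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times k}$ have columns $a_j$ and rows $b_j$, respectively. Each step forms $\hat A=Q_A(A)$ and $\hat B=Q_B(B)$, and then

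$$h=Q_l(\hat A^\top x),\quad \rho=Q_o(\hat B^\top h-y),\quad g_A=\frac1N\sum_{\text{batch}}x\,Q_r(\hat B\rho)^\top,\quad g_B=\frac1N\sum_{\text{batch}}h\rho^\top. \tag{4}$$

The updates are $\partial A=-\eta g_A$ and $\partial B=-\eta g_B$.

### 3.2 Data model

**Assumption 3.1 (general networks).** There is a smooth embedded manifold $\Gamma$ on which $f(\theta,0;x)=f^*(x)$, and $K\subset\Gamma$ is compact. Uniformly over the data, $f$ has bounded derivatives up to order three near $K\times\{0\}$, and so does $\ell(\cdot,y)$ near $f^*(x)$. The predictor $f^*$ is optimal in the sense that

$$\mathbb E[\nabla\ell(f^*(x),y)\mid x]=0,\qquad S(x):=\mathbb E[\nabla^2\ell(f^*(x),y)\mid x]\succeq0.$$

The Hessian of $\mathcal E(\theta):=\mathbb E[\ell(f(\theta,0;x),y)-\ell(f^*(x),y)]$ is positive definite on the normal spaces of $\Gamma$ along $K$.

This allows well-specified regression and classification. It allows ReLU networks on finitely many inputs if no preactivation vanishes on $K$. We put $\varsigma=\sup\|\nabla\ell(f^*(x),y)\|$, which is zero for noiseless regression.

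**Assumption 3.2 (linear LoRA).** Almost surely $\|x\|,\|y\|\le R$ and $\mathbb E[\|y-\mathbb E[y|x]\|^2\mid x]\ge\sigma^2>0$. Also $\mathbb E\,xx^\top=I$.

The target update is $\Delta=\mathbb E\,xy^\top$. Its rank is unrestricted.

### 3.3 Quantization

**Assumption 3.3 (general networks).** The weights are rounded as $\hat\theta_j=Q_j(\theta_j)$, where $Q_j$ is a fixed nondecreasing function with $|Q_j(u)-u|\le\epsilon|u|$. The site errors satisfy $\|e_i\|\le C_0\epsilon$ and are independent of $y$ given $x$ and the history. The backward error has mean zero given the history, the batch and the forward pass, and $\|n\|\le C_0\epsilon\|\nabla\ell(f(\hat\theta,e;x),y)\|$. Finally, one of the following holds.

- **(U)** The forward rounding is unbiased: $\mathbb E_t[e_i\mid x,e_1,\dots,e_{i-1}]=0$.
- **(D)** The forward rounding is arbitrary, and every $\omega_i$ equals $1$.

Case (D) includes LoRA with round-to-nearest in the forward pass and stochastic rounding in the backward pass.

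For linear LoRA, define the rounding variances

$$D(a)=\mathbb E\big(Q_l(Q_A(a)^\top x)-a^\top x\big)^2,\qquad V(b)=\mathbb E\|Q_B(b)-b\|^2.$$

**Assumption 3.4 (linear LoRA).** The five quantizers in (4) apply independent entrywise stochastic rounding to floating-point formats with unbounded exponent. Their mantissa lengths $M_i$ satisfy $\epsilon_i:=2^{-M_i}\le\epsilon\le1/4$. For some $v=v_0\epsilon^2>0$, we have $D(a)\ge v\|a\|^2$ for all $a$, and $\epsilon_B^2\le2v$.

Suppose $\epsilon_l=\epsilon$ and the one-dimensional marginals of $x$ have uniformly bounded densities. Then the bound on $D$ holds with $v_0$ independent of $\epsilon$ (Lemma C.2), and the last condition asks for a bounded number of extra bits in $B$.

## 4 Main Theory

### 4.1 General Networks

Let $\pi_t$ be the point of $\Gamma$ nearest to $\theta_t$, and let $J_i$ be the Jacobian of $f$ in $e_i$ at $(\pi_t,0;x)$. The *rounding loss* of site $i$ is $G_{i,t}=\frac12\mathbb E_t\|J_ie_i\|_{S(x)}^2$. Up to $O(\epsilon^3)$, it is the excess loss that $e_i$ would cause in the optimal network $\pi_t$. Set

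$$\mathcal G_t=\sum_i\omega_iG_{i,t}\ \text{ in case (U)},\qquad \mathcal G_t=\tfrac12\mathbb E_t\Big\|\sum_iJ_ie_i\Big\|_{S(x)}^2\ \text{ in case (D)}.$$

The *fluctuation* of coordinate $j$ is

$$\mathcal T_{j,t}=\frac1{2\eta}\int_{\theta_{t,j}}^{\theta_{t+1,j}}\big(Q_j(u)-Q_j(\theta_{t,j})\big)\,du\ \ge0.$$

For an unrounded weight it equals $\frac\eta4p_{t,j}^2$.

**Theorem 4.1 (Balance law).** *Under (3) and Assumptions 3.1 and 3.3, there are $C,\delta_0>0$, independent of $\epsilon,\eta,\lambda$ and $N$, with the following property. Let $\epsilon\le\delta\le\delta_0$, $0<\eta\le1$, $\eta\varsigma\le\delta$ and $0\le\lambda\le\delta\epsilon$. Let $\tau\ge1$ be a bounded stopping time with $\operatorname{dist}(\theta_t,K)\le\delta$ for $t<\tau$, and write $\operatorname{Av}[X]=\mathbb E\sum_{t<\tau}X_t/\mathbb E\tau$. Then*

$$\Big|\operatorname{Av}\Big[\mathcal E(\hat\theta)-\mathcal G-\sum_j(1+\Lambda_j)\mathcal T_j+\frac\lambda2\theta^\top\Lambda\theta\Big]\Big|\le C\delta\big(\operatorname{Av}[\mathcal E(\hat\theta)]+\epsilon^2\big)+\frac C{\eta\,\mathbb E\tau}. \tag{5}$$

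The condition $\eta\varsigma\le\delta$ keeps a single step comparable to the width of the neighborhood. Since $(1+\Lambda_j)\mathcal T_j\ge0$ and $\mathcal G=O(\epsilon^2)$, the theorem gives the following lower bounds.

**Corollary 4.2.** *In Theorem 4.1, take $\lambda=0$ and any sequence of runs with $\delta\to0$ and $\eta\epsilon^2\mathbb E\tau\to\infty$.*

*(a) For LoRA adapters whose intermediate activations are the sites, under any forward rounding rule,*
$$\operatorname{Av}[\mathcal E(\hat\theta)]\ge\operatorname{Av}[\mathcal G]-o(\epsilon^2).$$

*(b) For a homogeneous chain with unbiased forward rounding,*
$$\operatorname{Av}[\mathcal E(\hat\theta)]\ge\sum_{l<L}(L-l)\operatorname{Av}[G_l]-o(\epsilon^2).$$

So a run either leaves the neighborhood of $K$ within $O(1/(\eta\epsilon^2))$ expected steps or pays this error. Equation (5) also shows how weight decay can help. For LoRA it offsets $\frac\lambda2(\|A\|^2-\|B\|^2)$ of the rounding loss.

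Two variants need no new proof. A fixed diagonal preconditioner, such as separate stepsizes for $A$ and $B$, is removed by rescaling coordinates. In case (U), a stochastically rounded weight can be treated as a further site with $\omega=\Lambda_j$. Its rounding loss then enters the bound for the rounded weights with coefficient $1+\Lambda_j\ge0$, so the corollary persists.

**Proposition 4.3 (Sharpness at every depth).** *Fix $L\ge2$ and $\kappa>0$. Consider the scalar linear chain with $x=1$, $y=1\pm1$, loss $\frac12(f-y)^2$, and activations rounded by $u\mapsto u(1\pm\epsilon)$. All signs are independent and fair, and nothing else is rounded. Start all weights at $1$, and take $N=1$, $\lambda=0$, $\eta=\kappa\epsilon^2$ and $T=\lceil\epsilon^{-5}\rceil$. As $\epsilon\to0$, Corollary 4.2 applies with a fixed $K$ and stopping times satisfying $\mathbb P(\tau=T)\to1$. Moreover $G_l=(\frac12+o(1))\epsilon^2$ and*

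$$\frac{L(L-1)}4-o(1)\ \le\ \frac{\operatorname{Av}[\mathcal E]}{\epsilon^2}\ \le\ \frac{L(L-1)}4+\frac{\kappa L}4+o(1).$$

**Bit-level reading.** In case (U), the excess loss with rounded activations is $\mathcal E+\sum_lG_l$ to leading order. If all $G_l$ equal $G$, an optimal network loses $(L-1)G$. The trained network loses at least $(1+L/2)(L-1)G$. When $G$ scales as $4^{-M}$ with the mantissa length $M$, this factor is worth $\frac12\log_2(1+L/2)$ bits. For LoRA with unbiased rounding the loss at least doubles, which is half a bit.

### 4.2 Linear LoRA

We now fix the precision and let the stepsize vanish. The iterates need not stay in any compact set. Define

$$\mathcal L(A,B)=\|AB-\Delta\|^2+\sum_jD(a_j)\|b_j\|^2,\qquad \gamma=\sum_j\big(D(a_j)\|b_j\|^2-\|a_j\|^2V(b_j)\big).$$

The first quantity is the excess squared loss of the prediction $B^\top h$. The second is the *net rounding variance*. It satisfies $\gamma\ge\frac v{2r}\|AB\|^2$, so it vanishes only if the adapter does. The *optimization error of $B$* is

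$$\mathcal O=\mathcal L(A,B)-\mathcal F_\mu(A),\qquad \mathcal F_\mu(A)=\min_U\big\{\mathcal L(A,U)+\mu\|U\|^2\big\}.$$

The ridge $\mu>0$ may be arbitrarily small. It prevents the comparator from exploiting columns of $A$ that are nearly zero. A bar denotes the average over $0\le t<T$.

**Theorem 4.4 (Transition at stepsize $T^{-1/2}$).** *Under Assumptions 3.2 and 3.4, fix $r$, $N$, $\mu>0$ and an initialization with $\|b_j\|\le\|a_j\|$ for every $j$. Run (4) for $T$ steps with $\eta=T^{-\alpha}$, and let $T\to\infty$.*

*(a) If $1/2<\alpha<1$, then*
$$\overline{\mathcal O}=o_P(1),\qquad \frac{\|A_T\|^2}{2\eta T}=\bar\gamma+o_P(1).$$

*(b) If $0<\alpha<1/2$ and $\epsilon\le\epsilon_0(R,\sigma,r,N,v_0,\alpha)$, then*
$$\overline{\mathcal O}=\bar\gamma+o_P(1),\qquad \frac{\|A_T\|^2}{2\eta T}=o_P(1),\qquad \overline{\mathbb E_t\|A\hat B-\Delta\|^2}\ge\frac{v}{r+v}\|\Delta\|^2-o_P(1).$$

*In both cases $\overline{\|B\|^2}=o_P(1)$.*

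The initial condition covers the standard choice $B_0=0$ and balanced spectral initialization. In (a), all of the rounding variance goes into the growth of $A$. In (b), all of it reappears as optimization error.

**Corollary 4.5.** *In Theorem 4.4, let $r=\operatorname{rank}\Delta=1$, $B_0=0$ and $A_0^\top\Delta\ne0$. Then*

$$\overline{\|AB-\Delta\|^2}\le\epsilon^4\|\Delta\|^2+o_P(1)\ \text{ in case (a)},\qquad \overline{\|AB-\Delta\|^2}\ge\frac{v_0}4\epsilon^2\|\Delta\|^2-o_P(1)\ \text{ in case (b)}.$$

**Bit-level reading.** Let $\epsilon=2^{-M}$. In case (a), the unrounded product $AB$ carries at least $2M$ correct bits in mean square. In case (b) it carries at most $M+O(1)$. The formats are the same in both cases, and the stepsize tends to zero in both.

## 5 Proof Sketch

**Step 1: The symmetry defect.** Differentiating (3) at $s=1$ gives

$$\langle\Lambda\hat\theta,\nabla_\theta\ell\rangle=-\sum_i\omega_i\langle e_i,\nabla_{e_i}\ell\rangle. \tag{6}$$

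In case (U), the right side has mean $-2\mathcal G$ to leading order.

**Step 2: Two telescoping sums.** The average of $\hat\theta_jp_j$ is $2\mathcal T_j$. The average of $\langle\pi,p\rangle$ is negligible, because $\pi$ is the gradient of a function whose Hessian vanishes in the directions normal to $\Gamma$, where the gradient noise lies. Also, $\langle\hat\theta-\pi,p\rangle$ has mean close to $2\mathcal E$. For $\lambda=0$, these facts give $\mathcal E\approx\sum_j\mathcal T_j$ and $\sum_j\Lambda_j\mathcal T_j\approx-\mathcal G$. Their sum is (5). In case (D), each relation contains a cross term, and the two cancel.

**Step 3: An exact identity for LoRA.** We replace $\pi$ by the minimizer $U(A)$ in $\mathcal F_\mu$. This yields

$$\overline{\mathcal O}+\frac{\|A_T\|^2}{2\eta T}=\bar\gamma+o_P(1), \tag{7}$$

with no expansion in $\epsilon$.

**Step 4: The threshold.** Gradient noise stops $\|A\|^2$ before it exceeds a constant times $1/\eta$. The second term of (7) therefore vanishes when $\eta^2T\to\infty$. When $\eta^2T\to0$, the noise has no time to act, and that term accounts for all of $\bar\gamma$.

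## 6 Conclusion and Limitations

In the settings studied here, straight-through SGD converts the loss from rounding activations into an error of the weights. The conversion factor is fixed by the symmetries of the network.

Theorem 4.1 is local and of leading order, and its constants depend on the network. It does not assert that every run settles. In case (D) it bounds the loss with exact activations, since deterministic rounding errors may be fitted on a finite data set. Theorem 4.4 is global but linear, and it leaves $\alpha=1/2$ open. Both results use the same rounded activations in the forward and backward passes. They do not cover independent re-rounding (Zhang et al., 2017), corrected backward rules, momentum or adaptive optimizers. We report no experiments.

# Appendix

**Proof roadmap.** Section A proves Theorem 4.1 and Proposition 4.3. Section B proves Theorem 4.4 and Corollary 4.5. Section C contains a barrier lemma and the required properties of stochastic rounding.

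## A The Balance Law

Choose $\delta_0$ so small that the nearest-point map $\pi$ is smooth, and Assumption 3.1 applies, within a large multiple of $\delta_0$ from $K$. For $t<\tau$, put $d_t=\operatorname{dist}(\theta_t,\Gamma)$ and $\nu_t=d_t+\epsilon\le2\delta$. We drop $t$ where possible.

### A.1 One-Step Identity

**Lemma A.1.** *For $t<\tau$, we have $\|\mathbb E_tp\|\le C\nu$ and*
$$\mathbb E_t\langle(I+\Lambda)\hat\theta-\pi,p\rangle=2\mathcal E(\hat\theta)-2\mathcal G+\lambda\theta^\top\Lambda\theta+O(\delta\nu^2).$$

*Proof.* Let $u=\hat\theta-\pi$, so $\|u\|\le C\nu$. Let $r_0$ be the derivative of $f(\cdot,0;x)$ at $\pi$ in direction $u$. Put $r_i=J_ie_i$ and $r_+=\sum_{i\ge0}r_i$. Taylor's theorem and Assumption 3.1 give

$$\mathbb E_t[\nabla\ell(f(\hat\theta,e;x),y)\mid x,e]=Sr_++O(\nu^2),\qquad 2\mathcal E(\hat\theta)=\mathbb E_t\|r_0\|_S^2+O(\nu^3).$$

Since $n$ is centered and $\lambda\le\nu$, the first claim follows.

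The Jacobians of $f$ at $(\hat\theta,e)$ and at $(\pi,0)$ differ by $O(\nu)$. Hence (6) gives

$$\mathbb E_t\langle u+\Lambda\hat\theta,p-\lambda\theta\rangle=\mathbb E_t\Big[\Big(r_0-\sum_{i\ge1}\omega_ir_i\Big)^{\!\top}Sr_+\Big]+O(\nu^3).$$

In case (U), the $r_i$ with $i\ge1$ are martingale differences given $x$, so all cross terms vanish. In case (D), the bracket equals $\|r_0\|_S^2-\|\sum_{i\ge1}r_i\|_S^2$ identically. In both cases the right side is $2\mathcal E(\hat\theta)-2\mathcal G+O(\nu^3)$.

Finally, $\lambda\langle u+\Lambda\hat\theta,\theta\rangle=\lambda\theta^\top\Lambda\theta+O(\lambda\nu)$, and $\lambda\le\delta\nu$. □

In case (U), the same expansion shows that the excess loss with rounded activations is $\mathcal E(\hat\theta)+\sum_iG_i+O(\nu^3)$.

### A.2 Telescoping Along the Manifold

**Lemma A.2.** $\big|\mathbb E\sum_{t<\tau}\langle\pi_t,p_t\rangle\big|\le C\delta\,\mathbb E\sum_{t<\tau}\nu_t^2+C/\eta$.

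*Proof.* Every output gradient has norm at most $\varsigma+C\nu$, so $\eta\|p\|\le C\delta$. Let $P$ be the orthogonal projection onto the tangent space of $\Gamma$ at $\pi$. Since $f(\cdot,0;x)$ is constant on $\Gamma$, its Jacobian at $\pi$ vanishes on this space. Together with the bound on $n$, this gives

$$\|Pp\|\le C\nu(\varsigma+\nu)+C\lambda,\qquad\text{and hence}\qquad\eta\|Pp\|^2\le C\delta\nu^2.$$

The function $\psi(\theta)=\frac12\|\theta\|^2-\frac12\operatorname{dist}(\theta,\Gamma)^2$ has gradient $\pi(\theta)$. Its Hessian at $\pi_t$ is $P$, so along the step it is $P+O(\delta)$. Thus

$$\partial\psi=-\eta\langle\pi,p\rangle+\eta R_t,\qquad|R_t|\le C\delta(\nu^2+\eta\|p\|^2). \tag{8}$$

Subtracting (8) from the increment of $\frac12\|\theta\|^2$ gives

$$\partial(\tfrac12d^2)=-\eta\langle\theta-\pi,p\rangle+\tfrac12\eta^2\|p\|^2-\eta R_t.$$

By Lemma A.1, $|\mathbb E_t\langle\theta-\pi,p\rangle|\le C\nu^2$. Sum over $t<\tau$, take expectations, and take $C\delta_0\le1/4$. This yields

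$$\eta\,\mathbb E\sum_{t<\tau}\|p_t\|^2\le C\,\mathbb E\sum_{t<\tau}\nu_t^2+C/\eta.$$

Now sum (8), and use that $\psi(\theta_0)$ and $\psi(\theta_\tau)$ are bounded. □

*Proof of Theorem 4.1.* Let $\Phi_j(u)=\int_0^uQ_j$. This is the potential from the dual-averaging view of straight-through training (Bai et al., 2019; Eamaz, 2026). By the definition of $\mathcal T_j$, we have $\partial\Phi_j(\theta_j)=-\eta\hat\theta_jp_j+2\eta\mathcal T_j$. Therefore

$$\sum_{t<\tau}\langle(I+\Lambda)\hat\theta_t,p_t\rangle=2\sum_{t<\tau}\sum_j(1+\Lambda_j)\mathcal T_{j,t}+O(1/\eta).$$

Combine this with Lemmas A.1 and A.2. The total error is at most $C\delta\,\mathbb E\sum_{t<\tau}\nu_t^2+C/\eta$. Nondegeneracy gives $\mathcal E(\hat\theta)\ge c\operatorname{dist}(\hat\theta,\Gamma)^2$, so $\nu^2\le C(\mathcal E(\hat\theta)+\epsilon^2)$. Divide by $2\mathbb E\tau$. □

### A.3 Sharpness

*Proof of Proposition 4.3.* Let the weights be $w_l$, and put $u_l=w_l^2$ and $W=\prod_lw_l$. Let $m_l$ be the product of the first $l$ factors $1\pm\epsilon$. Then $w_lp_l=(Wm_{L-1}-y)Wm_{l-1}$, which has mean $W^2(1+\epsilon^2)^{l-1}-W$.

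For a constant $u_*$ chosen below, let $\tau$ be the minimum of $T$ and the exit time from the region

$$w>0,\qquad|W-1|\le3\epsilon^{1/4},\qquad u_n-u_l\le3\epsilon^{1/4}\ \ (l<n),\qquad u_1-u_L\le u_*+2.$$

In this region all differences of the $u_l$ are bounded and their product is close to one. It therefore lies in a fixed compact subset of the positive orthant, and steps of size $O(\eta)$ preserve positivity. Uniformly in the region, for $l<n$,

$$\mathbb E_t\partial W=-\eta W^2(W-1)\sum_lu_l^{-1}+O(\eta\epsilon^2),\qquad|\partial W|=O(\eta),$$

$$\mathbb E_t\partial(u_l-u_n)=\eta\epsilon^2\big[2(n-l)+\kappa(u_l^{-1}-u_n^{-1})+o(1)\big],\qquad|\partial(u_l-u_n)|=O(\eta\epsilon).$$

We apply Lemma C.1 with rate $1/\epsilon$ to each constraint.

- For $\pm(W-1)$, use level and width $\epsilon^{1/4}$. Above the level, the drift is at most $-c\eta\epsilon^{1/4}$.
- For $u_n-u_l$, use the same level and width. Above the level, the drift is at most $-\eta\epsilon^2$.
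- For $u_1-u_L$, use level $u_*$ and width $1$. Above the level, $u_1\ge u_*$ and $u_L\le\min_lu_l+o(1)\le u_*^{-1/(L-1)}+o(1)$. For $u_*$ large in terms of $L$ and $\kappa$, the drift is at most $-\eta\epsilon^2$.

Hence $\mathbb P(\tau=T)\to1$. Theorem 4.1 applies with $\Gamma=\{w>0,\ W=1\}$ and $\delta=O(\epsilon^{1/4})$, and $\eta\epsilon^2T\to\infty$.

Here $J_le_l=\pm\epsilon(1+o(1))$, so $\mathcal G=(\frac14L(L-1)+o(1))\epsilon^2$. The fluctuation term in (5) is $L\mathcal T_1$. Since $u_1\ge\max_lu_l-o(1)\ge1-o(1)$, we have $0\le\mathbb E_t\mathcal T_1\le(1+o(1))\eta/4$. □

## B Global Analysis of Linear LoRA

In this section, $C$ and $c$ depend only on $R,\sigma,r,N,v_0$. The constant $C_\epsilon$ may depend on all fixed quantities, but not on $T$. We take $T$ large.

### B.1 Gradient Bounds

Write $D=\operatorname{diag}(D(a_j))$ and $V=\operatorname{diag}(V(b_j))$, and set

$$H=A^\top A+D=\mathbb E_t\,hh^\top,\qquad q=\|B\|_H^2,\qquad z_j=\|a_j\|\|b_j\|.$$

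Then $\|AB\|^2+v\sum_jz_j^2\le q$. The roundings are unbiased and independent, so

$$\mathbb E_tg_A=(AB-\Delta)B^\top+AV,\qquad\mathbb E_tg_B=HB-A^\top\Delta. \tag{9}$$

Lemma C.2 gives $V(b)\le\frac v2\|b\|^2$. Consequently,

$$\mathbb E_t\big[\langle b_j,g_{b_j}\rangle-\langle a_j,g_{a_j}\rangle\big]=D(a_j)\|b_j\|^2-\|a_j\|^2V(b_j)\ge\tfrac v2z_j^2. \tag{10}$$

**Lemma B.1.** *Almost surely,*
$$hh^\top\preceq CH,\quad\|\rho\|^2\le C(1+q),\quad\|g_{a_j}\|^2\le C(1+q)\|b_j\|^2,\quad\|g_{b_j}\|^2\le C(1+q)\|a_j\|^2.$$
*Moreover, $\mathbb E_t\,g_Bg_B^\top\succeq\frac{\sigma^2}NH$.*

*Proof.* We have $|h_j-a_j^\top x|\le C\epsilon\|a_j\|$. Since $D(a_j)\ge v_0\epsilon^2\|a_j\|^2$, every $w\in\mathbb R^r$ satisfies

$$|w^\top h|\le R\|Aw\|+C\epsilon\sum_j|w_j|\|a_j\|\le C\|w\|_H.$$

It follows that $\|\hat B^\top h\|\le\|B^\top h\|+C\epsilon\sum_jz_j\le C\sqrt q$. The almost sure bounds now follow from (4).

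For the last claim, condition on $\hat A$, $\hat B$, the inputs and the activations. The residuals in the batch are then independent, each with total variance at least $\sigma^2$. Hence $\mathbb E_t\|w^\top g_B\|^2\ge\frac{\sigma^2}N\mathbb E_t(w^\top h)^2$. □

### B.2 Confinement

Let $\Omega=T^\beta$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C_\epsilon\Omega^{c_1}Y$ for an absolute exponent $c_1$. Only finitely many positive powers of $\eta$, $(\eta T)^{-1}$ and $T^{-|1-2\alpha|}$ occur below. We fix $\beta=\beta(\alpha)>0$ so small that each of them still tends to zero after multiplication by $\Omega^{c_1}$.

Consider the conditions

- **(H1)** $\|b_j\|^2-\|a_j\|^2\le3\sqrt\eta$ for all $j$;
- **(H2)** $\|B\|^2\le b_*+2$;
- **(H3)** $\eta\|A\|^2\le s$;
- **(H4)** $q\le\Omega$.

Here $s>0$ is a small constant depending only on $R,\sigma,r,N,v_0,\alpha$. The constant $b_*\ge\|B_0\|^2$ is large and may depend on $\epsilon$. Let $\tau$ be the minimum of $T$ and the first time one of the conditions fails. For $t<\tau$, Lemma B.1 gives

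$$z_j,\ \|g_A\|\lesssim1,\qquad\|g_{a_j}\|\lesssim\|b_j\|,\qquad\|g_{b_j}\|\lesssim\|a_j\|,\qquad\partial\|a_j\|^2,\ \partial\|b_j\|^2\lesssim\eta. \tag{11}$$

**Lemma B.2.** *In either case of Theorem 4.4, with probability tending to one, (H1)–(H4) hold for all $t\le T$.*

*Proof.* We show that each condition fails at time $\tau$ with probability $o(1)$.

**(H1).** Drop the index $j$ and put $X=\|b\|^2-\|a\|^2$. Then $X_0\le0$ and

$$\partial X\le\zeta:=-2\eta\big(\langle b,g_b\rangle-\langle a,g_a\rangle\big)+\eta^2\|g_b\|^2.$$

If $X>\sqrt\eta$, then $\|a\|^2\le z^2/\sqrt\eta$, so $\eta^2\|g_b\|^2\lesssim\eta^{3/2}z^2$. By (10) and (11), $\mathbb E_t\zeta\le-\frac12\eta vz^2$ and $\zeta\lesssim\eta z$. Apply Lemma C.1 with level and width $\sqrt\eta$ and rate $\eta^{-3/4}$.

**(H2).** By (9), Lemma B.1 and (H3), for small $s$,

$$\mathbb E_t\partial\|B\|^2\le-2\eta\big(q-\langle AB,\Delta\rangle\big)+Cs\eta(1+q)\le-\tfrac12\eta q+C\eta. \tag{12}$$

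By (H1), $\|B\|^2\le\sum_jz_j+1\le\sqrt{rq/v}+1$. For large $b_*$, the drift in (12) is therefore at most $-\eta$ whenever $\|B\|^2>b_*$. Apply Lemma C.1 with level $b_*$, width $1$ and rate $\eta^{-1/2}$.

**(H3).** If $\alpha>1/2$, then (11) gives $\eta\|A_\tau\|^2\lesssim\eta+\eta^2T\to0$.

Now let $\alpha<1/2$. Put $P=A^\top A$, $Z=P-BB^\top$, and

$$\Psi=\|Z\|+8\sqrt r\,\epsilon\|B\|^2,\qquad x_*=\frac s{2\sqrt r\,\eta}.$$

The increment of $Z$ is

$$\partial Z=\eta\big(g_BB^\top+Bg_B^\top-A^\top g_A-g_A^\top A\big)+\eta^2\big(g_A^\top g_A-g_Bg_B^\top\big).$$

By (11), its entries satisfy

$$\partial Z_{ij}\lesssim\eta\big(\|a_i\|\|b_j\|+\|a_j\|\|b_i\|\big)+\eta^2\big(1+\|a_i\|\|a_j\|\big).$$

Thus $\|\partial Z\|\lesssim\sqrt\eta$. Since $|P_{ij}|\le\|a_i\|\|a_j\|$ and $z_j\lesssim1$, we also have $\langle P,\partial Z\rangle\lesssim1$.

Suppose $\Psi>x_*$. Then $\|P\|\ge x_*/2$ and $\frac12\|P\|\le\|Z\|\le2\|P\|$. Concavity of the square root gives

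$$\partial\|Z\|\le\frac{\langle Z,\partial Z\rangle+\frac12\|\partial Z\|^2}{\|Z\|}=\frac{\langle P,\partial Z\rangle}{\|Z\|}+\tilde O(\eta^{3/2}).$$

Let $\zeta$ be this upper bound plus $8\sqrt r\,\epsilon\,\partial\|B\|^2$. Then $\partial\Psi\le\zeta$ and $\zeta\lesssim\eta$. By (9) and Lemma B.1,

$$\mathbb E_t\langle P,\partial Z\rangle\le2\eta\langle P,DBB^\top-PV\rangle+\tilde O(\eta^2\|P\|)-\frac{\eta^2\sigma^2}N\|P\|^2.$$

Here $\langle P,PV\rangle\ge0$. Also, $D(a)\le\epsilon^2\|a\|^2$ implies

$$\langle P,DBB^\top\rangle=\langle AB,AD^{1/2}D^{1/2}B\rangle\le\epsilon\|A\|^2q\le\sqrt r\,\epsilon\|P\|q.$$

After division by $\|Z\|$, this term contributes at most $4\sqrt r\,\eta\epsilon q$ to $\mathbb E_t\zeta$. It is cancelled by the negative term in (12). We obtain

$$\mathbb E_t\zeta\le\eta\Big(C\epsilon-\frac{\sigma^2s}{8\sqrt rN}+o(1)\Big)\le-cs\eta,$$

provided $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small multiple of $s$. Apply Lemma C.1 with level $x_*$, width $1$ and rate $\eta^{-1/2}$. With probability tending to one, $\Psi_\tau\le x_*+2$. On that event, $\|A_\tau\|^2\le\sqrt r(\Psi_\tau+\|B_\tau\|^2)<s/\eta$.

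**(H4).** We freeze $H$ over a short window. Fix $1\le t\le T$ and put

$$n=\lceil\eta^{-1}\Omega^{-1/2}\rceil,\qquad t_0=\max(t-n,0),\qquad m=\Omega^{2/3}.$$

Condition on the history at $t_0$, on the event $t_0<\tau$. Define $\bar H=H_{t_0}+mI$, $F=I-\eta\bar H$ and $\varrho=1-\eta m$. By (H3), $0\preceq F\preceq\varrho I$.

For $t_0\le u\le t\wedge\tau$, Lemma B.1 and (H2) show that $E_u=A_u-A_{t_0}$ has norm at most $C_\epsilon\eta n\sqrt\Omega\le C_\epsilon$. Since $v_0\epsilon^2\|a\|^2\le D(a)\le\epsilon^2\|a\|^2$ and $m\to\infty$, it follows that $H_u\preceq C\bar H$.

Let $Y_u=\bar H^{1/2}B_u$. Then $q_u\le C\|Y_u\|^2$, and

$$Y_u=F^{u-t_0}Y_{t_0}+\sum_{w=t_0}^{u-1}\eta\bar HF^{u-1-w}(\phi_w+\xi_w)\mathbf 1_{w<\tau}, \tag{13}$$

where

$$\phi_w=\bar H^{-1/2}\big[(\bar H-H_w)B_w+A_w^\top\Delta\big],\qquad\xi_w=\bar H^{-1/2}(\mathbb E_wg_B-g_B).$$

The $\xi_w$ are martingale differences. For $w<\tau$, Lemma B.1 gives $\|\xi_w\|^2\le C(1+\|Y_w\|^2)$. To bound $\phi_w$, write

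$$(H_w-H_{t_0})B_w=E_w^\top A_wB_w+A_{t_0}^\top E_wB_w+(D_w-D_{t_0})B_w.$$

By (H4) and Lemma C.2, the first and third terms have norm at most $C_\epsilon\sqrt\Omega$. For the second, use $\|\bar H^{-1/2}A_{t_0}^\top\|_{op}\le1$. Together with $\|m\bar H^{-1/2}B_w\|\le C_\epsilon\sqrt m$, this gives $\|\phi_w\|\le C_\epsilon\sqrt m$.

Put $k_i=\|\eta\bar HF^i\|^2$. Summing geometric series over the eigenvalues of $\bar H$ yields

$$\sum_{i\ge0}\|\eta\bar HF^i\|_{op}\le r,\qquad\sum_{i\ge0}k_i\varrho^{-i-1}\le\varrho^{-1}\eta\operatorname{tr}\bar H\le3s.$$

For Hilbert-space martingale differences $d_w$ and $p\ge2$, the inequalities of Burkholder (1988) and Minkowski give $\|\sum d_w\|_{L^p}^2\le(p-1)^2\sum\|d_w\|_{L^p}^2$. Take $p=12/\beta$ and $y_u=\|\mathbf 1_{u\le\tau}Y_u\|_{L^p}^2$. Then (13) implies

$$y_u\le3\varrho^{u-t_0}y_{t_0}+C_\epsilon m+Cp^2\sum_{w=t_0}^{u-1}k_{u-1-w}(1+y_w).$$

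Choose $s\le1/(6Cp^2)$. Induction on $u$ gives $y_u\le6\varrho^{u-t_0}y_{t_0}+C_\epsilon m$, with a larger $C_\epsilon$.

If $t_0=0$, then $y_{t_0}\le C_\epsilon m$. Otherwise $\varrho^ny_{t_0}\le C_\epsilon\Omega\,e^{-\Omega^{1/6}}$. In both cases $y_t\le C_\epsilon m$. Markov's inequality now gives

$$\mathbb P(\tau=t,\ q_t>\Omega)\le C_\epsilon\Omega^{-p/6}=C_\epsilon T^{-2}.$$

Sum over $t\le T$. □

### B.3 Proof of Theorem 4.4

All sums below are stopped at $\tau$. By Lemma B.2, this changes them only on an event of probability $o(1)$.

**The second factor vanishes.** Drop the index $j$ and put $X=b_*+3+\|a\|^2-\|b\|^2$. For $t<\tau$, we have $1+\|a\|^2\le X\le C_\epsilon(1+\|a\|^2)$. Use (10), (11) and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ to get

$$\mathbb E_t\partial\log X\ge\eta vz^2/X-\tilde O(\eta^2),\qquad\partial\log X\lesssim\eta. \tag{14}$$

By (H3), $\log X_\tau\lesssim1$. Summing (14) gives

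$$\mathbb E\,\overline{z^2/(1+\|a\|^2)}\lesssim\eta+(\eta T)^{-1}.$$

Treating $\|a\|\le1$ and $\|a\|>1$ separately, (H2) gives $\min(\|a\|,\|b\|)^4\le C_\epsilon z^2/(1+\|a\|^2)$. By (H1), $\|b\|^2\le\min(\|a\|,\|b\|)^2+3\sqrt\eta$. Therefore

$$\mathbb E\,\overline{\|B\|^2}\lesssim\big(\eta+(\eta T)^{-1}\big)^{1/2}. \tag{15}$$

**The exact identity.** The minimizer in $\mathcal F_\mu$ is $U=(H+\mu I)^{-1}A^\top\Delta$. It satisfies

$$\|U\|_{H+\mu I}^2=\langle AU,\Delta\rangle\le\|\Delta\|^2,\qquad\mathcal F_\mu=\|\Delta\|^2-\langle AU,\Delta\rangle.$$

From (9),

$$\langle A,\mathbb E_tg_A\rangle=\langle AB,AB-\Delta\rangle+\sum_j\|a_j\|^2V(b_j),$$
$$\langle U,\mathbb E_tg_B\rangle=\langle\Delta,AB-\Delta\rangle+\mathcal F_\mu-\mu\langle U,B\rangle.$$

Subtracting,

$$\mathbb E_t\big[\langle A,g_A\rangle-\langle U,g_B\rangle\big]=\mathcal O-\gamma+\mu\langle U,B\rangle. \tag{16}$$

The rows $u_j$ of $U$ obey $\|u_j\|\le C_\epsilon$ and $\|a_j\|\|u_j\|\le C_\epsilon$. Hence $\langle A,g_A\rangle$, $\langle B,g_B\rangle$ and $\langle U,g_B\rangle$ are all $\tilde O(1)$. By orthogonality of martingale differences, their time averages differ from the averages of their conditional means by $o_P(1)$.

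**Averaging.** The map $A\mapsto U$ is globally $C_\epsilon$-Lipschitz. Indeed, almost everywhere along any segment,

$$\dot U=(H+\mu I)^{-1}\big[\dot A^\top(\Delta-AU)-A^\top\dot AU-\dot DU\big].$$

Here $\|(H+\mu I)^{-1}A^\top\|_{op}\le\mu^{-1/2}$, and Lemma C.2 gives $|\dot D_{jj}|\|u_j\|\le C_\epsilon\|\dot a_j\|$. Thus $\|\partial U\|\lesssim\eta$. Summation by parts gives

$$\eta\sum_{t<\tau}\langle U_t,g_{B,t}\rangle=\langle U_0,B_0\rangle-\langle U_{\tau-1},B_\tau\rangle+\sum_{t=1}^{\tau-1}\langle U_t-U_{t-1},B_t\rangle.$$

So $\overline{\langle U,g_B\rangle}\lesssim(\eta T)^{-1}+\overline{\|B\|}$, which is $o_P(1)$ by (15). Likewise $\overline{\langle U,B\rangle}=o_P(1)$. Summing $\partial\|A\|^2=-2\eta\langle A,g_A\rangle+\tilde O(\eta^2)$ gives

$$\overline{\langle A,g_A\rangle}=-\frac{\|A_T\|^2}{2\eta T}+o_P(1).$$

The average of (16) is therefore (7).

**Case (a).** By (11), $\eta\|g_B\|^2\lesssim\eta+\eta^2T$. Hence

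$$\frac{\partial(\|A\|^2-\|B\|^2)}{2\eta}=\langle B,g_B\rangle-\langle A,g_A\rangle+\tilde O(\eta+\eta^2T).$$

By (10) and (H2), averaging gives $\|A_T\|^2/(2\eta T)=\bar\gamma+o_P(1)$. Then (7) gives $\overline{\mathcal O}=o_P(1)$.

**Case (b).** By (H3), $\|A_T\|^2/(\eta T)\le s/(\eta^2T)\to0$, so (7) gives $\overline{\mathcal O}=\bar\gamma+o_P(1)$. For the last claim, note that

$$\mathcal O-\gamma=\mathbb E_t\|A\hat B-\Delta\|^2-\mathcal F_\mu.$$

Since $\sum_j\|a_j\|^2\|u_j\|^2\ge\|AU\|^2/r$,

$$\mathcal F_\mu\ge\min_W\Big\{\|W-\Delta\|^2+\frac vr\|W\|^2\Big\}=\frac v{r+v}\|\Delta\|^2.\qquad\square$$

### B.4 Proof of Corollary 4.5

**Case (b).** In rank one,

$$\mathbb E_t\|A\hat B-\Delta\|^2\le\|AB-\Delta\|^2+\tfrac v2\|AB\|^2\le(1+\tfrac52v)\|AB-\Delta\|^2+\tfrac58v\|\Delta\|^2.$$

Since $v\le\epsilon^2\le1/16$, we have $\frac1{1+v}-\frac58\ge\frac14(1+\frac52v)$. The claim follows from Theorem 4.4(b).

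**Case (a).** Write $\Delta=uw^\top$ with $\|u\|=1$, and put $a^\perp=(I-uu^\top)a$. By (9), $\mathbb E_t\langle a^\perp,g_a\rangle\ge0$. So $\|a^\perp\|^2$ has increments $\tilde O(\eta)$ and drift at most $\tilde O(\eta^2)$. Apply Doob's inequality to its martingale part, and to that of $\log X$ in (14). Since $\eta^2T\to0$ polynomially and $B_0=0$, we obtain, uniformly in $t\le T$,

$$\|a_t^\perp\|^2\le\|a_0^\perp\|^2+o_P(1),\qquad\|a_t\|^2\ge\|a_0\|^2-o_P(1).$$

With probability tending to one, $a_t^\perp$ is therefore bounded and $(u^\top a_t)^2\ge\frac12(u^\top a_0)^2$ throughout the run.

Next, $\mathcal O+\mu\|B\|^2=\|B-U\|_{H+\mu I}^2$. Theorem 4.4(a) thus gives $\overline{\|AB-AU\|^2}=o_P(1)$ and $\overline{\|U\|^2}=o_P(1)$. In rank one,

$$U=\frac{(u^\top a)\,w^\top}{\|a\|^2+D(a)+\mu},$$

which stays away from zero while $a$ is bounded. Hence the fraction of steps at which $\|a\|$ lies below any fixed constant is $o_P(1)$.

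We always have $\|AU-\Delta\|\le\|\Delta\|$. As $\|a\|\to\infty$ with $a^\perp$ bounded,

$$\|AU-\Delta\|=\frac{D(a)}{\|a\|^2+D(a)}\|\Delta\|+o(1)\le\epsilon^2\|\Delta\|+o(1).$$

The triangle inequality for root-mean-square averages completes the proof. □

## C Technical Lemmas

The first lemma is a standard drift argument in the style of Hajek (1982).

**Lemma C.1 (Barrier).** *Let $X_t$ be adapted and let $\tau\le T$ be a stopping time. Fix a level $x_*\ge X_0$, a width $w>0$ and a rate $\chi>0$. Suppose that for $t<\tau$:*

- *if $X_t\le x_*$, then $X_{t+1}\le x_*+w$;*
- *if $X_t>x_*$, then $\partial X_t\le\zeta_t$, where $\chi|\zeta_t|\le1$ and $\mathbb E_t\zeta_t\le-\chi\,\mathbb E_t\zeta_t^2$.*

*Then $\mathbb P(X_\tau>x_*+2w)\le(T+1)e^{-\chi w}$.*

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, both cases give $\mathbb E_te^{\chi(X_{t+1}-x_*)}\le e^{\chi(X_t-x_*)}+e^{\chi w}$ for $t<\tau$. Thus $\mathbb E\,e^{\chi(X_\tau-x_*)}\le1+Te^{\chi w}$. Apply Markov's inequality. □

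**Lemma C.2 (Stochastic rounding).** *For isotropic $x$ and the formats of Assumption 3.4,*

$$V(b)\le\tfrac14\epsilon_B^2\|b\|^2,\qquad D(a)\le\epsilon^2\|a\|^2,\qquad|D(a)-D(a')|\le C_d(\|a\|+\|a'\|)\|a-a'\|,$$

*where $C_d$ depends only on $d$. If $w^\top x$ has density at most $k_0\ge1$ for every unit vector $w$, then $D(a)\ge c\,k_0^{-4}\epsilon_l^2\|a\|^2$ with an absolute $c>0$.*

*Proof.* A number $u\ne0$ lies in a grid cell $[u_-,u_+]$ whose length is between $\epsilon_i|u|/2$ and $\epsilon_i|u|$. Its rounding variance is $(u-u_-)(u_+-u)\le\epsilon_i^2u^2/4$. With isotropy, this gives the first two bounds.

The function $u\mapsto\mathbb E\,Q_l(u)^2$ interpolates $u^2$ linearly on the grid, so its slope at $u$ is at most $4|u|$ in absolute value. Hence $\varphi(a)=\mathbb E\,Q_l(a^\top x)^2$ is $4\varrho$-Lipschitz on the ball of radius $\varrho$. Now $D(a)+\|a\|^2=\mathbb E\,\varphi(Q_A(a))$ is the multilinear interpolant of $\varphi$. Its partial derivatives are averages of difference quotients of $\varphi$ inside the ball of radius $2\|a\|$. This proves the third bound.

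For the lower bound, let $a\ne0$ and condition on $\hat a=Q_A(a)$. Then $\|\hat a\|\ge\|a\|/2$. Put $X=\hat a^\top x/\|\hat a\|$, and rescale the grid by the same factor. With probability at least $1/2$, we have $1/(8k_0)\le|X|\le2$. The cells meeting $[-2,2]$ lie in $[-4,4]$. Removing a fraction $1/(64k_0)$ from both ends of each cell therefore removes probability at most $1/4$. On the remaining event, which has probability at least $1/4$, the rounding variance is at least $c\,k_0^{-4}\epsilon_l^2\|\hat a\|^2$. □
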